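# Stable link analysis and the bias of random jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Borodin studied PageRank and randomized SALSA, which owe their stability under link perturbations to random jumps. The jumps also bias the scores, and we determine how much bias stability requires.

For PageRank we give an algorithm, with separate hub and authority vectors, that is stable on all directed graphs with constant $O(\tau)$. Its authority vector is *exactly* the undamped PageRank whenever the walk converges within $\tau$ steps. PageRank needs a constant $\Omega(\tau/\delta)$ to come within $L_1$ distance $\delta$ on these graphs.

For SALSA we give an algorithm that is stable on all directed graphs with constant $8/(\delta\Phi)$. It is within $\delta$ of both SALSA vectors whenever every component of the hub–authority graph has conductance at least $\Phi$. Randomized SALSA needs $\Omega(1/(\delta^2\Phi^4))$.

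For large $\tau$ and small $\delta,\Phi$, both new constants are optimal among all algorithms, up to absolute factors. We also show that the published bound for randomized SALSA fails for jump probabilities below $1/9$, and we prove a bound of the correct order.

**keywords** Link analysis, stability, PageRank, SALSA, HITS, mixing time, conductance

## 1 Introduction

A ranking of web pages should change little when a few unimportant links change. Building on [5, 6], Lee and Borodin [1] called an algorithm stable if the change in its output is at most a constant times the weight of the perturbed pages. They proved that PageRank [3] with jump probability $\epsilon$ is stable with constant $2(1-\epsilon)/\epsilon$ (see also [7]). They found HITS [2] and SALSA [4] to be unstable in general, and proposed random jumps as the remedy.

Stability alone is easy to obtain, since the uniform vector never changes. A stabilized algorithm should also stay close to the algorithm it replaces, at least on graphs where the latter behaves well. Random jumps introduce an error even there, and reducing this error increases the stability constant.

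Later work has examined both requirements, under other hypotheses and error measures. Farach-Colton et al. [8] use trusted pages to obtain a spam-resistant PageRank that approximates the stationary distribution of fast-mixing graphs. Gaitonde and Mossel [9] show that, given a spectral gap and a suitable restart vector, the PageRank of a corrupted chain approximates the original stationary distribution. Both guarantees are approximate. Epasto et al. [10] bound the sensitivity of personalized PageRank on undirected graphs by capping the flow on each edge, with the damped vector as their target.

We obtain the following results. The lower bounds are for large $\tau$ and small $\delta$ and $\Phi$.

1. **PageRank.** With a hub vector distinct from the authority vector, the bias can be removed completely on graphs whose walk converges in $\tau$ steps. The stability constant on all graphs is then $O(\tau)$, which is optimal. PageRank itself needs $\Omega(\tau/\delta)$ for error $\delta$.
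2. **SALSA.** For error $\delta$ in both vectors on graphs whose components have conductance at least $\Phi$, the best stability constant is $\Theta(1/(\delta\Phi))$. A flow algorithm attains it, and no random surfer with a fixed distribution of walk lengths does. With other parameters, the flow algorithm is at least as close to SALSA as randomized SALSA on *every* graph, and obeys the same worst-case stability bound.
3. **Randomized SALSA.** Its stability constant is $\Theta(\epsilon^{-2})$ as $\epsilon\to0$, rather than the $O(\epsilon^{-1})$ stated in [1, Prop. 6].
4. **HITS.** No algorithm that is stable on all graphs approximates HITS in $L_1$ on all graphs with a prescribed eigengap.

The plan of agreeing with a function on good inputs while controlling sensitivity everywhere is that of Lipschitz extensions in differential privacy. Raskhodnikova and Smith [11] build such extensions for degree lists from convex flow programs. Flows were used in place of walks to avoid a quadratic loss in conductance by Wang et al. [14], in local clustering. Other borrowed tools are credited where they appear.

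## 2 Overview of algorithms

Graphs have $n$ pages, and self-links are allowed. Vectors are rows, $u$ is the uniform distribution, and $x(S)=\sum_{i\in S}x_i$. We write $\|\cdot\|$ for the $L_1$ norm of a vector and for the largest $L_1$ norm of a row of a matrix. Row $i$ of $M$ is $M_i$.

### 2.1 HITS

For adjacency matrix $A$, the HITS authority vector is the principal eigenvector of $A^{\mathsf T}A$, normalized to sum to 1.

### 2.2 PageRank

Let $P$ be the row-normalized adjacency matrix, with row $u$ for a page without forward-links. For $0<\epsilon<1$ put
$$R=\epsilon\sum_{t\ge0}(1-\epsilon)^tP^t .$$
The PageRank vector is $p=uR$, and it serves as both hub and authority vector. The limit $\Pi=\lim_{\epsilon\to0}R$ exists and satisfies $\Pi P=P\Pi=\Pi^2=\Pi$. We call $p^*=u\Pi$ the *undamped PageRank*.

### 2.3 SALSA

The *hub–authority graph* is the undirected bipartite graph with a hub copy and an authority copy of each page. A link $j\to i$ joins hub $j$ to authority $i$. Let $d_v$ be the degree of a vertex, and let $\bar d_v=\max(d_v,1)$. For a vertex set $S$, let $\mathrm{vol}(S)$ be its total degree and $\mathrm{cut}(S)$ the number of edges leaving it. For a vector $x$ indexed by pages, $x(S)$ is the sum over the authorities in $S$.

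Let $W$ be the chain on authorities that follows a random backward-link and then a random forward-link. It stays put if there is no backward-link. SALSA gives an authority $i$ in component $C$ the weight
$$s_i=u(C)\,\bar d_i/\bar d(C).$$
In [4], pages without backward-links are discarded. Keeping them rescales the other weights by a common factor, and our upper bounds use this normalization. In our lower bounds for SALSA every page has links of both kinds, so the convention plays no role there.

A *surfer* outputs $\mathbb E[uW^T]$, where the law of the nonnegative integer $T$ does not depend on the graph (compare [16]). Randomized SALSA, or *RSALSA*, is the surfer with $\Pr(T=t)=\epsilon(1-\epsilon)^t$. For SALSA and its variants, the hub vector is obtained by running the same procedure with all links reversed.

The *walk potentials* of a vector $x\ge0$ are defined as follows. An authority has $\phi_i=x_i/\bar d_i$. A hub has the mean of the potentials of its neighbours, or 0 if it has none. Then
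$$(xW)_i=\sum_{j\to i}\phi_j\qquad\text{if }d_i>0. \tag{1}$$
Hence $W$ preserves the inequality $x\le\bar d$, and **the walk potentials of $nuW^t$ lie in $[0,1]$**. This is the analogue of the degree bound in [15].

## 3 Definitions and notations

An algorithm assigns to each graph two probability vectors, the authority vector $a$ and the hub vector $h$. A perturbation replaces $G$ by a graph $\tilde G$ on the same pages, and a tilde marks quantities computed on $\tilde G$. The sets $BP$ and $FP$ contain the pages whose backward-links and forward-links, respectively, have changed. The number of changed backward-links of $i$ is $c_i$.

**Definition 1 ([1]).** *An algorithm is $k$-stable if, for all directed graphs $G,\tilde G$,*
$$\|\tilde a-a\|\le k\Big(\sum_{i\in BP}c_ia_i+\sum_{j\in FP}h_j\Big).$$

We call the expression in parentheses the *cost* of the perturbation. Stability is always required on all graphs, while accuracy is required on the following classes.

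**Definition 2.** *The class $\mathcal M_\tau$ consists of the graphs with $\|P^\tau-\Pi\|\le1/2$. Its subclass $\mathcal M^1_\tau$ consists of those with a unique stationary distribution. An algorithm has error $\delta$ on either class if $\|a-p^*\|\le\delta$ throughout the class.*

Thus $\mathcal M^1_\tau$ is the usual class of mixing time at most $\tau$, while $\mathcal M_\tau$ allows any number of closed classes, or rank sinks. For $G\in\mathcal M_\tau$ and $j\ge1$, the matrix $P^{j\tau+r}-\Pi=P^r(P^\tau-\Pi)^j$ has norm at most $2^{-j}$. Therefore $\sum_t\|P^t-\Pi\|\le3\tau$, and
$$\|R-\Pi\|\le3\epsilon\tau. \tag{2}$$

**Definition 3.** *For $0<\Phi\le1$, the class $\mathcal C_\Phi$ consists of the graphs in which*
$$\mathrm{cut}(S)\ge\Phi\min\{\mathrm{vol}(S),\mathrm{vol}(C\setminus S)\}$$
*for every component $C$ of the hub–authority graph and every $S\subseteq C$. An algorithm has error $\delta$ on $\mathcal C_\Phi$ if its authority and hub vectors are both within $\delta$ of those of SALSA throughout the class.*

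All implied constants below are absolute.

## 4 Results

We first establish the limits of the existing algorithms and of arbitrary ones. Section 5 gives the matching upper bounds.

### 4.1 Limits for PageRank

A *star* is a graph in which every page links only to one common page $z$. Stars belong to $\mathcal M^1_1$.

**Proposition 1.**

*(a) A $k$-stable algorithm with error $1/2$ on $\mathcal M^1_\tau$ has $k\ge\frac12\lfloor\tau/80\rfloor-1$.*

*(b) Let $\tau$ be sufficiently large and $0<\delta\le1/2$. If PageRank is $k$-stable and has error $\delta$ on $\mathcal M^1_\tau$, then $k=\Omega(\tau/\delta)$.*

*(c) Suppose an algorithm satisfies $\|\tilde a-a\|\le k\,a(FP)$ for all perturbations, and $\|a-p^*\|\le2\epsilon$ on all stars. Then $k\ge2(1-\epsilon)/\epsilon$.*

*Proof.* (a) Let $m=\lfloor\tau/80\rfloor$, which we may assume positive. Take the links $z\to v_l$, $v_l\to v_l$, $v_l\to w_l$ and $w_l\to z$ for $1\le l\le m$. From any page, the walk is at $z$ after exactly four steps with probability at least $1/8$.

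Choose $l$ with $a_{w_l}+h_{v_l}\le2/m$ and delete $v_l\to w_l$. Now $v_l$ is absorbing, and it is reached from anywhere within five steps with probability at least $1/(8m)$. By Doeblin's bound, both graphs lie in $\mathcal M^1_{80m}\subseteq\mathcal M^1_\tau$. The value $p^*_{v_l}$ rises from at most $1/m$ to 1. Hence $\|\tilde a-a\|\ge1-2/m$, at cost at most $2/m$.

(b) The path $\tau\to\tau-1\to\dots\to0$, with a self-link at 0, lies in $\mathcal M^1_\tau$. At least half of its pages are at distance at least $\tau/2$ from 0. Thus $\|p-p^*\|\ge1-e^{-\epsilon\tau/2}$, which forces $\epsilon\le4\delta/\tau$. By (2), PageRank has error $1/2$ on $\mathcal M^1_{\lfloor1/(6\epsilon)\rfloor}$. Apply (a) to that class.

(c) In the graph consisting of all the self-links, some page $z$ has weight at most $1/n$. Obtain this graph by perturbing the star with centre $z$. In the star $a(FP)=1-a_z\le\epsilon$, so $k\epsilon\ge2(1-\epsilon-1/n)$. Let $n\to\infty$. ∎

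PageRank satisfies the hypotheses of (c) with $k=2(1-\epsilon)/\epsilon$ [1, Prop. 1]. No algorithm with the same accuracy on stars can therefore improve that inequality in its original form. This is why Section 5.1 uses a separate hub vector.

### 4.2 Limits for SALSA

**Proposition 2 (Appendix).** *Let $\Phi$ be sufficiently small and $0<\delta\le1/6$. Every $k$-stable algorithm with error $\delta$ on $\mathcal C_\Phi$ has $k=\Omega(1/(\delta\Phi))$.*

Random jumps fall well short of this bound.

**Proposition 3 (Appendix).**

*(a) If RSALSA is $k$-stable, then $k\ge(1-\epsilon)^2/(8\epsilon^2)$. For every $\epsilon<1/9$, the inequality $\|\tilde a-a\|\le\frac{4(1-\epsilon)}{\epsilon}\sum_{i\in BP}a_i$ of [1, Prop. 6] fails for some insertion of a single link.*

*(b) Let $\Phi$ be sufficiently small and $0<\delta\le1/6$. A $k$-stable surfer with error $\delta$ on $\mathcal C_\Phi$ has $k=\Omega(\log(1/\delta)/(\delta\Phi^2))$. For RSALSA, $k=\Omega(1/(\delta^2\Phi^4))$.*

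The qualitative conclusion of [1], that RSALSA is stable, remains true. Proposition 8 proves it with a corrected constant.

### 4.3 Limits for HITS

**Proposition 4.** *Fix $0<\rho<1$ and $\delta<1$. No $k$-stable algorithm, for any $k$, is within $\delta$ of the HITS authority vector on all graphs with $\lambda_2(A^{\mathsf T}A)\le\rho\lambda_1(A^{\mathsf T}A)$.*

*Proof.* Give every page a self-link, and let one page link to $r$ others. Then $A^{\mathsf T}A$ has one nontrivial block, the all-ones matrix of order $r+1$ plus $\mathrm{diag}(0,1,\dots,1)$. Its top eigenvalue lies in $[r+1,r+2]$, and all other eigenvalues are at most 1.

Outside this block choose a page $j$ of least hub weight, and then $r^2$ other pages of least authority weight. Add links from $j$ to these pages. This creates a disjoint block with top eigenvalue at least $r^2+1$. For large fixed $r$, both graphs have the required gap, and their HITS vectors have disjoint supports. The output changes by at least $2-2\delta$, while the cost is $O(r^2/n)\to0$. ∎

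## 5 Improvement of algorithms

### 5.1 Clipped PageRank

Row $R_i$ is the PageRank personalized to page $i$. Using $R$ as a transition matrix introduces no bias, because $p^*R=p^*$. We modify only those rows that are far from $p$.

Define $\mathrm{clip}_r(z)=\lambda z$, where $\lambda=r/\max(r,\|z\|)$. If $\lambda'$ is the factor for $z'$, then $|\lambda-\lambda'|\,\|z'\|\le\lambda\|z-z'\|$. This gives the standard estimate
$$\|\mathrm{clip}_r(z)-\mathrm{clip}_r(z')\|\le2\lambda\|z-z'\|. \tag{3}$$
Let $Q$ be the stochastic matrix with rows
$$Q_i=p+\mathrm{clip}_{1/2}(R_i-p)=\lambda_iR_i+(1-\lambda_i)p .$$
*Clipped PageRank* outputs the stationary distribution $a$ of $Q$, and the hub vector $h=(2a+3p)/5$.

**Proposition 5.** *Clipped PageRank is well defined, and for all directed graphs $G,\tilde G$,*
$$\|\tilde a-a\|\le\frac{4(1-\epsilon)}{\epsilon}\sum_{i\in FP}(2a_i+3p_i).$$
*If $G\in\mathcal M^1_\tau$ and $\epsilon\le1/(12\tau)$, then $a=p^*$. In particular, $\epsilon=1/(12\tau)$ gives a $240\tau$-stable algorithm with error 0 on $\mathcal M^1_\tau$.*

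*Proof.* If $z$ sums to zero, then $zQ=\sum_iz_i(Q_i-p)$ has norm at most $\|z\|/2$. So $a$ is unique. For any probability vector $y$, the identity $y-a=(y-yQ)+(y-a)Q$ gives $\|y-a\|\le2\|y-yQ\|$. Applying this on $\tilde G$ with $y=a$, we get
$$\|\tilde a-a\|\le2\sum_ia_i\|\tilde Q_i-Q_i\|.$$

Put $\gamma=2(1-\epsilon)/\epsilon$. The resolvent identity $\tilde R-R=\frac{1-\epsilon}{\epsilon}R(\tilde P-P)\tilde R$ yields
$$\|\tilde R_i-R_i\|\le\gamma R_i(FP),\qquad\|\tilde p-p\|\le\gamma\,p(FP). \tag{4}$$
By (3),
$$\|\tilde Q_i-Q_i\|\le\gamma\big(3p(FP)+2\lambda_iR_i(FP)\big).$$
Entrywise, $\sum_ia_i\lambda_iR_i\le aQ=a$, and the bound follows.

On $\mathcal M^1_\tau$ every row of $\Pi$ equals $p^*$, so (2) gives $\|R_i-p\|\le6\epsilon\tau\le1/2$. No row is clipped. Hence $Q=R$ and $a=p^*$. ∎

With several rank sinks, the rows of $R$ need not be close to each other. On $\mathcal M_\tau$, however, $R^2$ is still close to $R$, and we can clip their difference instead.

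**Proposition 6 (Appendix).** *For every $\tau\ge1$ there is an algorithm with $a=p^*$ on all of $\mathcal M_\tau$ such that, for all directed graphs $G,\tilde G$,*
$$\|\tilde a-a\|\le O(\tau)\sum_{j\in FP}h_j .$$

By Proposition 1(a), the order $\tau$ is optimal in both propositions.

### 5.2 Capacitated SALSA

Give each authority one unit of weight, and let each link carry at most $\kappa$ units in either direction. Subject to this limit, we move the weights as close to proportionality with degree as possible. For $\kappa\ge0$ and $0\le\theta\le1$, minimize $\frac12\sum_ix_i^2/\bar d_i$ subject to
$$x_i=1+\sum_{j:\,j\to i}f_{ji}\ \ge\ \theta,\qquad\sum_{i:\,j\to i}f_{ji}=0,\qquad|f_{ji}|\le\kappa. \tag{5}$$
The three constraints range over authorities, hubs and links, respectively. The zero flow is feasible, and the optimal $x$ is unique. The algorithm *CSALSA*$(\kappa,\theta)$ outputs $a=x/n$, and computes its hub vector on the reversed graph. For rational parameters this convex quadratic program is solvable in polynomial time.

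Call a probability vector $y$ *admissible* if $y\ge\theta u$ and
$$y(S)\ge u(S)-\kappa\,\mathrm{cut}(S)/n\qquad\text{for every vertex set }S.$$
Every feasible $x$ in (5) gives an admissible vector $x/n$.

**Proposition 7 (Appendix).** *The authority vector $a$ of CSALSA$(\kappa,\theta)$ has the following properties.*

*(a) For all directed graphs $G,\tilde G$,*
$$\|\tilde a-a\|\le\frac{2(\kappa+1)}{n}\sum_{i\in BP}c_i .$$
*If $\theta>0$, the algorithm is therefore $2(\kappa+1)/\theta$-stable.*

*(b) On every graph, for every admissible $y$ and every convex $F:[0,\infty)\to\mathbb R$,*
$$\sum_is_iF(a_i/s_i)\le\sum_is_iF(y_i/s_i).$$
*In particular, $\|a-s\|\le\|y-s\|$.*

*(c) If $G\in\mathcal C_\Phi$ and $\kappa\ge1/\Phi$, then $\|a-s\|\le2\theta$.*

*(d) Let $\theta=0$, and consider any algorithm whose authority vector $y$ moves by at most $2\kappa/n$ per changed link. Every $G$ has a subgraph $G'$ on the same pages with*
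$$\|a(G)-s(G)\|\le\|y(G)-s(G)\|+\|y(G')-s(G')\|.$$
*If that algorithm always gives each component $C$ the total weight $u(C)$, as SALSA does, then $y$ is admissible and (b) applies on every graph.*

For $0<\delta\le2$, taking $\kappa=1/\Phi$ and $\theta=\delta/2$ gives an **$8/(\delta\Phi)$-stable algorithm with error $\delta$ on $\mathcal C_\Phi$**. This matches Proposition 2.

Taking $\kappa=1/\Phi$ and $\theta=0$ gives exactly SALSA on $\mathcal C_\Phi$. On all graphs, a fixed number of link changes then has a vanishing effect as $n\to\infty$, which is the older notion of stability in [6].

**Proposition 8 (Appendix).** *For all directed graphs $G,\tilde G$, both RSALSA and CSALSA$((1-\epsilon)/\epsilon,\epsilon)$ satisfy*
$$\|\tilde a-a\|\le\frac{2}{\epsilon n}\sum_{i\in BP}c_i\le\frac{2}{\epsilon^2}\sum_{i\in BP}c_ia_i .$$
*On every graph, the second algorithm is at least as close to SALSA as the first, in each of the divergences of Proposition 7(b).*

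## 6 Conclusions

We determined, up to absolute factors, the best stability constant compatible with reproducing undamped PageRank on $\mathcal M_\tau$, and with approximating SALSA on $\mathcal C_\Phi$. PageRank and RSALSA attain neither optimum. Clipping attains the first, and capacitated flows attain the second.

Our results concern $L_1$ scores rather than rank order, and we report no experiments. The new algorithms also require more computation than a power iteration. For example, clipped PageRank uses every row of $R$. Whether its guarantees can be obtained in nearly linear time is left open.

## 7 Appendix

### Proof of Proposition 2

Any bipartite graph with $n$ vertices on each side is a hub–authority graph, so we describe our examples in that form.

Let $H(q,r)$, for $r\le2q$, consist of a complete bipartite core $K$ with $q$ vertices per side, one pendant authority on each core hub, and $r$ pendant hubs, at most two on each core authority. We use two estimates for conductance.

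First, suppose that core degrees are at most $3q$. Replacing $S$ by its complement in the component, assume $|S\cap K|\le q$. If $S$ contains $\alpha$ core hubs and $\alpha'$ core authorities, then
$$\mathrm{cut}(S)\ge q(\alpha+\alpha')-2\alpha\alpha'\ge q(\alpha+\alpha')/2 .$$
Thus
$$\mathrm{vol}(S\cap K)\le6\,\mathrm{cut}(S). \tag{6}$$

Second, suppose that $U$ is disjoint from $Y$, and each vertex of $U$ has at least a fraction $\beta$ of its edges going to $Y$. Each edge from $S\cap U$ to $Y$ is cut or ends in $S\cap Y$. Consequently,
$$\text{adding $U$ to $Y$ multiplies }\ \mathrm{cut}(S)+\mathrm{vol}(S\cap Y)\ \text{ by at most }1+1/\beta. \tag{7}$$

**Construction.** Let $m=\lfloor1/(1134\Phi)\rfloor-1$, and let $q$ be a large multiple of $m$. The component $X$ has $q$ authorities, divided into $m$ equal groups. A hub $z$ is adjacent to all of them, and a hub $z_l$ is adjacent to group $l$, for each $l$. Let $G$ be the disjoint union of $X$ and $H(q,2q-m-1)$, so $n=3q$.

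Choose the $z_l$ of least hub weight. Obtain $\tilde G$ by joining it to the $q/m$ pendant authorities of least authority weight.

**Conductance.** In $X$ we may assume $z\notin S$. Starting from $Y=\{z\}$ and applying (7) twice gives $\mathrm{vol}(S)\le6\,\mathrm{cut}(S)$. In $H$, (6) and (7) give $\mathrm{vol}(S)\le14\,\mathrm{cut}(S)$.

In $\tilde G$, start from $Y=K$. Add in turn the pendant vertices of $H$, the hub $z_l$, group $l$, the hub $z$, the other groups, and the other hubs. We may take $\beta=\frac12,\frac12,\frac12,\frac1m,\frac12,1$, respectively. Hence
$$\mathrm{vol}(S)\le7\cdot3^4\cdot2\,(m+1)\,\mathrm{cut}(S)\le\mathrm{cut}(S)/\Phi .$$
Both graphs belong to $\mathcal C_\Phi$.

**Cost and change.** Let $q\to\infty$. On $G$, SALSA gives total hub weight $o(1)$ to the hubs of $X$, and total authority weight $o(1)$ to the pendant authorities. The algorithm gives each of these sets at most $\delta/2+o(1)$. The cost is therefore at most $(\delta+o(1))/m$.

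On the other hand, $s(X)=1/3$ and $\tilde s(X)=o(1)$. Thus $\|\tilde a-a\|\ge2/3-2\delta-o(1)$, and $k\ge m/(3\delta)$. ∎

### Proof of Proposition 3

**(a)** We begin with an arbitrary surfer. Let $X$ consist of a hub $z$ adjacent to $q$ authorities, and a second hub $j$ adjacent to just one of them, $i'$. Let $G$ be the disjoint union of $X$ and $H(q,2q-2)$, so $n=3q$. Let $i$ be a pendant authority of $H$, attached to the core hub $j'$. Insert the link $j\to i$.

Write $x^t=nuW^t$, and let $\phi^t$ be its walk potentials, which lie in $[0,1]$. In either graph the potentials of the core authorities sum to at most $n/q=3$. Hence $\phi^t_{j'}\le4/q$ for all $t$.

On $G$, equation (1) gives $x_i^t\le4/q$ for $t\ge1$. The corresponding hub masses, scaled by $n$, satisfy $y_j^{t+1}=y_j^t/2+y_z^t/(2q)$ and $y_z^t\le2$. Thus $y_j^t\le2^{-t}+2/q$. As $q\to\infty$,
$$na_i\to\Pr(T=0),\qquad\limsup n(a_i+h_j)\le2\,\mathbb E[2^{-T}]. \tag{8}$$

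Now work on $\tilde G$, and let $\mu_t=q-x^t(X)$ be the mass lost by $X$. Since $x^t\le\bar d$, we have $\mu_t\ge-1$. Mass enters or leaves $X$ only through $j$, so
$$\mu_{t+1}-\mu_t=(\phi^t_{i'}-\phi^t_i)/2 .$$
In particular $\mu_t\le t$, and $\phi_z^t=(q-\mu_t-\phi_{i'}^t)/q\to1$ for fixed $t$.

The increment is 0 for $t=0$. For $t\ge1$, equation (1) shows that it equals $(\phi_z^{t-1}-\phi_{j'}^{t-1})/4$, which tends to $1/4$. Thus $\mu_t\to(t-1)_+/4$. Since $n\|\tilde a-a\|\ge2\,\mathbb E\mu_T$, Fatou's lemma gives
$$\liminf n\|\tilde a-a\|\ge\tfrac12\,\mathbb E(T-1)_+ . \tag{9}$$
By (8) and (9), every $k$-stable surfer has
$$k\ge\frac{\mathbb E(T-1)_+}{4\,\mathbb E[2^{-T}]}. \tag{10}$$

For RSALSA, $\mathbb E(T-1)_+=(1-\epsilon)^2/\epsilon$ and $\mathbb E[2^{-T}]\le2\epsilon$, which proves the lower bound. The bound of [1, Prop. 6], multiplied by $n$, tends to $4(1-\epsilon)$ by (8). This is smaller than the right side of (9) when $\epsilon<1/9$.

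**(b)** Let $L=\lfloor1/(20\Phi)\rfloor\ge2$. Hang a path of $L$ new vertices from every vertex of a complete bipartite core with $q$ vertices per side. There are $q$ hubs and $q$ authorities at each depth $0,\dots,L$.

A path that meets $S$ either contributes a cut edge or hangs from $S\cap K$. Each path has volume at most $2L$. When $|S\cap K|\le q$, (6) gives $\mathrm{vol}(S)\le(6+14L)\,\mathrm{cut}(S)$. So the graph lies in $\mathcal C_\Phi$.

Let $g=\sin(\pi\ell/(2L))$ at depth $\ell$. At every vertex, the mean of $g$ over the neighbours is at least $\cos(\pi/(2L))\,g$. Hence $Wg\ge\omega g$, where $\omega=\cos^2(\pi/(2L))\ge1/2$. Since $g\ge\ell/L$, we have $\sum_iu_ig_i\ge1/2$. It follows that $\sum_ia_ig_i\ge\frac12\mathbb E[\omega^T]$.

As $q\to\infty$, $\sum_is_ig_i\to0$. Because $0\le g\le1$, error $\delta$ forces $\mathbb E[\omega^T]\le\delta$. Consequently $\mathbb E[2^{-T}]\le\delta$, and Jensen's inequality gives
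$$\mathbb ET\ge\frac{\log(1/\delta)}{\log(1/\omega)}=\Omega\big(L^2\log(1/\delta)\big).$$
Now apply (10).

For RSALSA, $\mathbb E[\omega^T]\ge\epsilon/(\epsilon+1-\omega)$. Hence $\epsilon=O(\delta\Phi^2)$, and (a) completes the proof. ∎

### Proof of Proposition 6

We use the classical series that corrects an approximate idempotent to an exact one. Put $b_m=\frac12\binom{2m}{m}\le4^m/2$. The binomial series for $(1-4w)^{-1/2}$ gives the power series identity
$$(1-2z)\sum_{m\ge1}b_m(z-z^2)^m=z. \tag{11}$$

Take $\epsilon=1/(30\tau)$. Let $N=R-R^2$, and let $M$ have rows $\mathrm{clip}_{1/8}(N_i)$. Define
$$v=2p-u,\qquad y=p+v\sum_{m\ge1}b_mM^m,\qquad a=y_+/\|y_+\|.$$
The series converges geometrically. The rows of $M$ sum to zero, so $y$ sums to 1 and $\|y_+\|\ge1$. Thus $a=\mathrm{clip}_1(y_+)$.

**Exactness.** Let $G\in\mathcal M_\tau$ and $Z=R-\Pi$. Then $\Pi Z=Z\Pi=0$, and $\|Z\|\le1/10$ by (2). So $N=Z-Z^2$ has norm below $1/8$, and $M=N$.

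Since $\|Z\|+\|Z\|^2<1/4$, we may substitute $Z$ in (11). Using $\Pi N=0$, we obtain
$$(2R-I)\sum_{m\ge1}b_mN^m=(2Z-I)\sum_{m\ge1}b_mN^m=-Z.$$
Hence $y=u(R-Z)=p^*$, and $a=p^*$.

**Stability.** Let $G,\tilde G$ be arbitrary. From $\tilde R^2-R^2=(\tilde R-R)\tilde R+R(\tilde R-R)$, together with (3) and (4),
$$\|\tilde M_i-M_i\|\le2\gamma\,(2R+R^2)_i(FP).$$
We also have the telescoping identity
$$vM^m-\tilde v\tilde M^m=(v-\tilde v)\tilde M^m+\sum_{l=0}^{m-1}vM^l(M-\tilde M)\tilde M^{m-1-l},$$
and the estimates
$$\sum_{m\ge1}b_m8^{-m}\le\tfrac12,\qquad\sum_{m>l}b_m8^{-(m-1-l)}\le4^{l+1}.$$

Put $w=|v|\sum_{l\ge0}(4|M|)^l$, with absolute values taken entrywise. Then $\|w\|\le6$, and the preceding displays give
$$\|\tilde y-y\|\le2\gamma\,p(FP)+8\gamma\,[w(2R+R^2)](FP).$$
By (3), $\|\tilde a-a\|\le2\|\tilde y-y\|\le\gamma\,\eta(FP)$, where
$$\eta=4p+16\,w(2R+R^2).$$
The vector $\eta$ is nonnegative, depends only on $G$, and has $4\le\|\eta\|\le292$. Set $h=\eta/\|\eta\|$. The claim holds with constant $292\gamma=O(\tau)$. ∎

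### Proof of Proposition 7

For a feasible flow, let $\mathrm{out}(S)$ be the net flow leaving $S$. Summing the constraints in (5) gives
$$x(S)=nu(S)-\mathrm{out}(S). \tag{12}$$

At the optimum there are potentials $\phi_v\in[0,1]$ with the following two properties.

- **(P1)** $x_i=\max(\theta,\bar d_i\phi_i)$ for every authority $i$.
- **(P2)** An edge whose ends have different potentials carries $\kappa$ units from the higher to the lower.

Indeed, the constraints are linear, so Lagrange multipliers $\phi$ exist for the equalities. The optimum minimizes
$$\sum_i\Big(\frac{x_i^2}{2\bar d_i}-\phi_ix_i\Big)+\sum_{j\to i}(\phi_i-\phi_j)f_{ji}$$
over $x\ge\theta$ and $|f|\le\kappa$, which gives (P1) and (P2).

For $S=\{v:\phi_v>1\}$, (P2) and (12) give $x(S)\le nu(S)$. An authority in $S$ would have $x_i>1$, so $S$ contains no authority. Truncating all potentials to $[0,1]$ therefore preserves both properties.

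**(a)** By symmetry and the triangle inequality, it suffices to treat the insertion of one link $j\to i$. We use the comparison argument familiar from $L_1$ contraction for nonlinear diffusions. Let $S=\{v:\phi_v>\tilde\phi_v\}$. On an old edge with $v\in S$ and $w\notin S$,
$$\phi_v-\phi_w>\tilde\phi_v-\tilde\phi_w .$$
Either the left side is positive or the right side is negative. In both cases (P2) shows that the old flow from $v$ to $w$ is at least the new one. The inserted edge carries at most $\kappa$, so (12) yields
$$x(S)-\tilde x(S)\le\kappa .$$

By (P1), authorities $l\notin S$ have $x_l\le\tilde x_l$, and authorities $l\in S\setminus\{i\}$ have $x_l\ge\tilde x_l$. If $i\in S$, then $\tilde x_i\le x_i+1$, because $\bar d_i$ grows by at most 1 and $\tilde\phi_i\le1$. Hence
$$\sum_l(x_l-\tilde x_l)_+\le x(S)-\tilde x(S)+1\le\kappa+1 .$$
Both vectors sum to $n$, so $\|x-\tilde x\|\le2(\kappa+1)$. The stability constant follows from $a_i\ge\theta/n$.

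**(b)** Let $Y=ny$. Fix a component $C$ containing an authority and a number $t\ge0$, and put $S=\{v\in C:\phi_v>t\}$. By (P2), (12) and admissibility,
$$x(S)=nu(S)-\kappa\,\mathrm{cut}(S)\le Y(S).$$
Authorities in $S$ have $x_i>t\bar d_i$. Therefore
$$\sum_{i\in S}(x_i-t\bar d_i)_+=x(S)-t\bar d(S)\le\sum_{i\in S}(Y_i-t\bar d_i)_+ .$$
For an authority $i\in C\setminus S$, (P1) gives
$$(x_i-t\bar d_i)_+\le(\theta-t\bar d_i)_+\le(Y_i-t\bar d_i)_+ .$$

On $C$ we have $ns_i=\rho_C\bar d_i$, where $\rho_C=nu(C)/\bar d(C)$. Take $t=r\rho_C$ and sum over components. This proves (b) for $F(z)=(z-r)_+$, for every $r\ge0$. Affine functions give equality. On a finite set of arguments, every convex $F$ agrees with an affine function plus a nonnegative combination of these functions, so (b) follows. The choice $F(z)=|z-1|$ gives the $L_1$ statement.

**(c)** On a component without edges, $s$ and $u$ agree. Let $S$ lie in any other component $C$. Since $\rho_C\le1$, both $nu(S)$ and $ns(S)$ lie in $[0,\mathrm{vol}(S)]$. Their difference changes sign when $S$ is replaced by $C\setminus S$. Hence
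$$n|u(S)-s(S)|\le\min\{\mathrm{vol}(S),\mathrm{vol}(C\setminus S)\}\le\kappa\,\mathrm{cut}(S).$$
Summing over components, $n|u(S)-s(S)|\le\kappa\,\mathrm{cut}(S)$ for every $S$. So $y=(1-\theta)s+\theta u$ is admissible, and (b) gives $\|a-s\|\le\|y-s\|\le2\theta$.

**(d)** Let $S$ be the union of the sets $\{v\in C:\phi_v>\rho_C\}$, over the components containing an authority. Since $\theta=0$, its authorities are exactly those with $a_i>s_i$. By (P2) and (12),
$$\|a-s\|=2\big(u(S)-s(S)\big)-2\kappa\,\mathrm{cut}(S)/n .$$
Let $G'$ be obtained by deleting the edges leaving $S$. In $G'$ the set $S$ is a union of components, so SALSA gives it weight $u(S)$. Thus
$$
\begin{aligned}
2\big(u(S)-s(S)\big)&\le\|s(G')-s(G)\|\\
&\le\|y(G)-s(G)\|+\|y(G')-s(G')\|+2\kappa\,\mathrm{cut}(S)/n .
\end{aligned}
$$
This proves the first assertion.

For the second, take any $S$ and delete the edges leaving it. The competing algorithm now gives $S$ the weight $u(S)$. Each deletion changed that weight by at most $\kappa/n$, so $y(G)$ is admissible. ∎

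### Proof of Proposition 8

Put $\kappa=(1-\epsilon)/\epsilon$. The bounds for CSALSA follow from Proposition 7(a).

Let $x$ be $n$ times the RSALSA vector. Its walk potentials $\phi$ lie in $[0,1]$, since $x$ is an average of the vectors $nuW^t$. By (1), the equation $x=\epsilon\mathbf 1+(1-\epsilon)xW$ becomes
$$x_i=1+\sum_{j\to i}f_{ji},\qquad f_{ji}=\kappa(\phi_j-\phi_i).$$
This flow is conserved at each hub, because $\phi_j$ is the mean over the neighbours of $j$. Moreover $|f_{ji}|\le\kappa$ and $x_i\ge\epsilon$. So $x$ is feasible in (5) with $\theta=\epsilon$, and Proposition 7(b) gives the comparison with CSALSA.

Finally, the proof of Proposition 7(a) applies to RSALSA. Property (P1) holds with $\theta=0$, the potentials lie in $[0,1]$, and each flow is at most $\kappa$ in absolute value. Property (P2) was used only to show that a larger potential difference gives at least as large a flow, which is immediate here. Hence one link changes $x$ by at most $2(\kappa+1)=2/\epsilon$. The second inequality follows from $a_i\ge\epsilon/n$. ∎
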